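\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round,authoryear]{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ols}{\mathrm{OLS}}
\newcommand{\init}{\mathrm{init}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Aassumption}{Assumption}
\newtheorem{Bassumption}{Assumption}
\renewcommand{\theAassumption}{A.\arabic{Aassumption}}
\renewcommand{\theBassumption}{B.\arabic{Bassumption}}

\title{A short consistency proof for the penalized \\ two-pass regression with time-varying risk premia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give an elementary proof that the penalized two-pass estimator of Bakalli, Guerrier and Scaillet is consistent. By no-arbitrage, the second pass only projects first-pass estimation errors. It is therefore enough to bound the estimated weights above and below, and their limits play no role. The proof uses neither the limit distribution of the first pass nor recovery of the true support. It also gives a rate of convergence, and it does not require the group decomposition to be unique.
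\end{abstract}

\noindent\textit{Keywords:} two-pass regression, large panel, weighted least squares, overlapping groups.

\section{Introduction}

In a factor economy without arbitrage, expected excess returns are products of loadings and risk premia \citep{ross}. The two-pass method of \citet{bjs} and \citet{fm} estimates the loadings from time series and the premia from the cross-section. \citet{gos} (henceforth GOS) develop its theory for large unbalanced panels with time-varying coefficients, and \citet{cls} let the regressors differ across stocks. \citet{bgs} (henceforth BGS) choose these regressors with the adaptive Overlap Group-LASSO (aOGL) of \citet{jacob} and \citet{percival}. Their main theoretical result is that the resulting risk premia estimates are consistent (their Propositions 1 and 2; we use the numbering of the arXiv version).

The proof of BGS is the only one we know. It opens with a limit distribution for the aOGL estimator, obtained from a martingale central limit theorem, an argmax theorem and the analysis of \citet{percival}. A maximal inequality then bounds the first-pass errors uniformly across assets. The second pass is referred to Lemma 3 of GOS and to the proof of their Proposition 3. There, one shows that the estimated weights and the weighted design matrix converge. This in turn calls for a preliminary estimator with a rate, uniform convergence of estimated sandwich variances, and control of the share of trimmed assets.

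Our purpose is to replace this chain by one inequality. A weighted least-squares fit is an orthogonal projection. Hence the second-pass error is at most the first-pass error times a factor that depends on the weights only through the ratio of the largest to the smallest. We use the inequality twice. With unit weights, it bounds the preliminary estimator. That bounds the ratio of the estimated weights, and a second use concludes. No limit theorem of BGS, GOS or \citet{percival} enters the argument.

We obtain both propositions of BGS from a subset of the conditions that they use. Three of these are not in their numbered list: diverging trimming constants, their formula for the variance of the first-pass score, and invertibility of the limiting second-pass matrix. Appendix~\ref{app:reg} shows where BGS rely on each. We neither use nor reprove their first-pass limit distribution.

The tools are not new. We keep the maximal inequality of BGS and the union bound across assets of GOS \citep[see also][]{gos19}. The projection property is textbook material, and it is well understood that weighted least squares tolerates wrong weights \citep{rw,bryan}. To treat the penalty, we compare two values of the criterion, as is customary for the LASSO \citep{kf,bvdg}. Our contribution is to show that these tools suffice.

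Section~\ref{sec:model} sets out the model. Section~\ref{sec:est} defines the estimators and states the results, and Section~\ref{sec:concl} closes the paper. Appendix~\ref{app:reg} contains the regularity conditions, and Appendices~\ref{app:pen} and \ref{app:main} the remaining proofs. The complete proof of the main result consists of Lemma~\ref{lem:proj} and Appendix~\ref{app:main}.

\section{Model specification}
\label{sec:model}

We work in the setting of BGS. Assets $\gamma_1,\ldots,\gamma_n$ are i.i.d.\ draws from a continuum, independent of the processes describing the economy (Assumption SC.2 of GOS). Their excess returns at dates $t=1,\ldots,T$ satisfy
\[
R_{i,t}=a_{i,t}+b_{i,t}^\top f_t+\varepsilon_{i,t},\qquad
a_{i,t}=b_{i,t}^\top\big(\lambda_t-\E[f_t|\mathcal F_{t-1}]\big).
\]
The second equality is the no-arbitrage restriction, which GOS derive from their Assumptions APR.1 to APR.4 and from which BGS also start. The factors $f_t\in\R^K$, the common instruments $Z_t\in\R^p$ and the characteristics $Z_t(\gamma)\in\R^q$ are adapted to the filtration $(\mathcal F_t)$. Put $Z_{i,t}=Z_t(\gamma_i)$ and $\tilde Z_t=(1,Z_t^\top)^\top$.

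\begin{Aassumption}[Linear loadings and risk premia]
\label{a:lin}
We have $b_{i,t}=A_i+B_iZ_{t-1}+C_iZ_{i,t-1}$, where $A_i,B_i,C_i$ are functions of $\gamma_i$. Moreover, $\lambda_t=\Lambda\tilde Z_{t-1}$ and $\E[f_t|\mathcal F_{t-1}]=F\tilde Z_{t-1}$.
\end{Aassumption}

Substitution gives the regression
\[
R_{i,t}=\beta_i^\top x_{i,t}+\varepsilon_{i,t},
\]
with i.i.d.\ coefficients $\beta_i\in\R^d$ and fixed $d$. The first $d_1$ regressors generate the intercept $a_{i,t}$. They are the squares and doubled cross-products of the entries of $\tilde Z_{t-1}$, followed by $\tilde Z_{t-1}\otimes Z_{i,t-1}$. The other regressors are $f_t\otimes\tilde Z_{t-1}$ and $f_t\otimes Z_{i,t-1}$, and their coefficients are the entries of $A_i,B_i,C_i$.

Let $\nu=\vect[\Lambda^\top-F^\top]$. The intercept is bilinear in $(A_i,B_i,C_i)$ and $\nu$. Thus there are known matrices $L_1,\ldots,L_{d_1}$, whose first $d_1$ rows vanish, such that $\beta_{i,l}=\beta_i^\top L_l\nu$ for $l\le d_1$. With $e_l$ the $l$-th unit vector of $\R^d$, no-arbitrage reads
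\begin{equation}
c_l(\nu)^\top\beta_i=0,\quad l=1,\ldots,d_1,\qquad\text{where } c_l(\theta)=e_l-L_l\theta.
\label{eq:na}
\end{equation}
Note that the $l$-th entry of $c_l(\theta)$ is one for every $\theta$. This will keep the estimated variances away from zero.

Below, $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the usual order on symmetric matrices, and w.p.a.1 means with probability approaching one as $n,T\to\infty$.

\section{Estimation and selection}
\label{sec:est}

\subsection{First-pass regression}

Let $I_{i,t}$ indicate that $R_{i,t}$ is observed. Put $T_i=\sum_tI_{i,t}$, $\tau_{i,T}=T/T_i$ and $\hat Q_{x,i}=T_i^{-1}\sum_tI_{i,t}x_{i,t}x_{i,t}^\top$. Fix $J$ groups $g\subseteq\{1,\ldots,d\}$ that cover all indices. A decomposition of $b\in\R^d$ is a representation $b=\sum_gv_g$ with $\supp(v_g)\subseteq g$. Let $\{v^\init_{i,g}\}$ be any decomposition of an initial estimator $\beta_i^\init$ that minimizes $\sum_g\|v_g\|$. The aOGL estimator is
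\begin{equation}
\hat\beta_i\in\argmin_b\ \frac1{T_i}\sum_tI_{i,t}(R_{i,t}-b^\top x_{i,t})^2+2\delta_iP_i(b),
\label{eq:aogl}
\end{equation}
where $\delta_i>0$ and $P_i(b)$ is the minimum of $\sum_g\omega_{i,g}\|v_g\|$ over decompositions of $b$. The group of time-invariant coefficients has $\omega_{i,g}=0$. The others have $\omega_{i,g}=\|v^\init_{i,g}\|^{-\check\gamma}$, with $\check\gamma>0$ and the convention $\infty\cdot0=0$.

The following algebraic bound holds for any regression and any covering groups. We need it only for Propositions~\ref{prop:lambda} and \ref{prop:prim}.

\begin{Lemma}[Effect of the penalty]
\label{lem:pen}
Suppose that the eigenvalues of $\hat Q_{x,i}$ lie in $[1/\kappa,\kappa]$. Let $\hat\beta_i^\ols$ be the unpenalized estimator and $\eta_i=\delta_i^{1/(2+\check\gamma)}$. Then
\[
\|\hat\beta_i-\hat\beta_i^\ols\|^2\le
\kappa^2\big(\|\beta_i^\init-\hat\beta_i^\ols\|+J\eta_i\big)^2+2\kappa\eta_i^2\|\beta_i^\init\|_1 .
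\]
\end{Lemma}

As in GOS, asset $i$ enters the second pass, written $\mathbf 1_i^\chi=1$, when
\[
\big(\eig_{\max}(\hat Q_{x,i})/\eig_{\min}(\hat Q_{x,i})\big)^{1/2}\le\chi_{1,T}
\quad\text{and}\quad\tau_{i,T}\le\chi_{2,T}.
\]

\subsection{Second-pass regression}

For asset $i$, the second pass keeps a set $H_i$ of regressors. The formulas of BGS are written with $H_i=\supp(\beta_i)$, while the feasible procedure takes $H_i=\supp(\hat\beta_i)$. We cover both. In the first case, we set the entries of $\hat\beta_i$ outside $H_i$ to zero, which increases none of the errors $|\hat\beta_{i,l}-\beta_{i,l}|$. In both cases $\supp(\hat\beta_i)\subseteq H_i$, and we use nothing else about $H_i$.

The retained pricing restrictions are indexed by
\[
\mathcal R=\{(i,l):\mathbf 1_i^\chi=1,\ l\in H_i,\ l\le d_1\}.
\]
For positive weights $w=(w_{i,l})$, define
\begin{equation}
\hat\nu(w)=\argmin_\theta\sum_{(i,l)\in\mathcal R}w_{i,l}\big(c_l(\theta)^\top\hat\beta_i\big)^2 .
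\label{eq:wls}
\end{equation}
The preliminary estimator $\hat\nu_1$ has unit weights. The final estimator is $\hat\nu=\hat\nu(\hat w)$, where $\hat w_{i,l}=1/\hat v_{i,l}$ and
\begin{equation}
\hat v_{i,l}=\tau_{i,T}\,z_{i,l}^\top[\hat S_{ii}]_{H_i}z_{i,l},\qquad
z_{i,l}=\big([\hat Q_{x,i}]_{H_i}\big)^{-1}[c_l(\hat\nu_1)]_{H_i}.
\label{eq:v}
\end{equation}
Here $[\cdot]_{H_i}$ extracts a subvector or a principal submatrix, and
\[
\hat S_{ii}=\frac1{T_i}\sum_tI_{i,t}\hat\varepsilon_{i,t}^2x_{i,t}x_{i,t}^\top,\qquad
\hat\varepsilon_{i,t}=R_{i,t}-\hat\beta_i^\top x_{i,t}.
\]
This is the estimator of BGS written row by row. Their $\hat\beta_{3,i}$ has rows $\hat\beta_i^\top L_l$, their $C_{\nu,1,i}$ has columns $[c_l(\nu)]_{H_i}$, and their formula for $\hat\nu$ solves the normal equations of (\ref{eq:wls}).

Let $X$ be the matrix with rows $\hat\beta_i^\top L_l$, $(i,l)\in\mathcal R$, and let $M_\nu=\sum_{l\le d_1}\|c_l(\nu)\|^2$.

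\begin{Lemma}[Projection bound]
\label{lem:proj}
If $\eig_{\min}(X^\top X/n)\ge\mu>0$, then for all positive weights, $\hat\nu(w)$ is unique and
\[
\|\hat\nu(w)-\nu\|^2\le\frac{M_\nu}{\mu}\cdot\frac{\max w}{\min w}\cdot\frac1n\sum_i\|\hat\beta_i-\beta_i\|^2 .
\]
\end{Lemma}

\begin{proof}
Let $r$ have entries $c_l(\nu)^\top\hat\beta_i$, $(i,l)\in\mathcal R$, and let $W$ be the diagonal matrix of weights. Then $h=\hat\nu(w)-\nu$ is the unique minimizer of $\|W^{1/2}(r-Xh)\|$. So $W^{1/2}Xh$ is an orthogonal projection of $W^{1/2}r$, and
\[
(\min w)\,n\mu\|h\|^2\le\|W^{1/2}Xh\|^2\le\|W^{1/2}r\|^2\le(\max w)\|r\|^2 .
\]
By (\ref{eq:na}), $r_{i,l}=c_l(\nu)^\top(\hat\beta_i-\beta_i)$, whence $\|r\|^2\le M_\nu\sum_i\|\hat\beta_i-\beta_i\|^2$.
\end{proof}

The bound holds sample by sample, so the weights and the selected sets may depend on the data in any way. To state the asymptotic result, define for $\eta\ge0$
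\[
\Omega_\eta=\E\Big[\sum_{l\le d_1}\mathbf 1\{|\beta_{i,l}|>\eta\}\,L_l^\top\beta_i\beta_i^\top L_l\Big].
\]

\begin{Aassumption}[Polynomial growth]
\label{a:n}
For some $\bar\gamma>0$, $n=O(T^{\bar\gamma})$.
\end{Aassumption}

\begin{Aassumption}[Identification]
\label{a:id}
The matrix $\Omega_0$ is nonsingular.
\end{Aassumption}

Assumption~\ref{a:id} is equivalent to invertibility of the limiting matrix $Q_{\beta_3}$ in the proof of BGS (see Appendix~\ref{app:reg}).

\begin{Proposition}[Consistency of $\hat\nu$]
\label{prop:nu}
Let Assumptions~\ref{a:lin} to \ref{a:id} and \ref{b:bound} to \ref{b:max} hold. For either choice of $H_i$, there is a constant $\bar M$ such that, w.p.a.1, $\hat\nu$ is well defined and
\begin{equation}
\|\hat\nu-\nu\|^2\le\frac{\bar M}{n}\sum_i\|\hat\beta_i-\beta_i\|^2 .
\label{eq:main}
\end{equation}
Moreover, $\|\hat\nu-\nu\|=O_p\big(\sqrt{(\log n)/T}\big)=o_p(1)$.
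\end{Proposition}

We turn to the risk premia. BGS estimate the $k$-th row of $F$ by the adaptive LASSO of \citet{zou}:
\begin{equation}
\hat F_k=\argmin_{\phi=(\phi_0,\ldots,\phi_p)^\top}\ \sum_t(f_{k,t}-\phi^\top\tilde Z_{t-1})^2
+\delta_F\sum_{j=1}^p\frac{|\phi_j|}{|\hat F^\ols_{k,j}|^{\check\gamma}} .
\label{eq:F}
\end{equation}
They then set $\vect[\hat\Lambda^\top]=\hat\nu+\vect[\hat F^\top]$, which gives $\hat\lambda_t=\hat\Lambda\tilde Z_{t-1}$.

\begin{Aassumption}[Factor regression]
\label{a:Z}
The matrix $\hat Q_z=T^{-1}\sum_t\tilde Z_{t-1}\tilde Z_{t-1}^\top$ tends in probability to a constant positive definite matrix, and $\delta_F/T\to0$.
\end{Aassumption}

\begin{Proposition}[Consistency of $\hat\Lambda$]
\label{prop:lambda}
Add Assumption~\ref{a:Z} to the conditions of Proposition~\ref{prop:nu}. Then $\|\hat\Lambda-\Lambda\|=o_p(1)$ and $\sup_t\|\hat\lambda_t-\lambda_t\|=o_p(1)$.
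\end{Proposition}

\begin{proof}
The vectors $f_t$ and $2Z_{t-1}$ are subvectors of $x_{i,t}$, hence bounded. With $u_t=f_t-F\tilde Z_{t-1}$, the terms $\tilde Z_{t-1}u_{k,t}$ are bounded martingale differences, so their average has second moment $O(1/T)$. Therefore
\[
\hat F_k^\ols-F_k=\hat Q_z^{-1}\frac1T\sum_t\tilde Z_{t-1}u_{k,t}=o_p(1).
\]
Divide (\ref{eq:F}) by $T$ and apply Lemma~\ref{lem:pen} with singleton groups, initial estimator $\hat F_k^\ols$ and shrinkage $\delta_F/(2T)\to0$. This gives $\hat F_k-\hat F_k^\ols=o_p(1)$. Both claims now follow from Proposition~\ref{prop:nu} and the boundedness of $\tilde Z_{t-1}$.
\end{proof}

Assumption~\ref{b:max}, which comes from BGS, is a condition on the estimator itself. For least-squares and ridge initial estimators, consistency does not require it.

\begin{Proposition}[Consistency without Assumption~\ref{b:max}]
\label{prop:prim}
Let $\beta_i^\init=(\hat Q_{x,i}+\rho_iI_d)^{-1}T_i^{-1}\sum_tI_{i,t}x_{i,t}R_{i,t}$, where $\rho_i\ge0$ and $\max_i(\rho_i+\delta_i)=o_p(1)$. Then Propositions~\ref{prop:nu} and \ref{prop:lambda}, apart from the rate, hold without Assumption~\ref{b:max}.
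\end{Proposition}

\begin{proof}
Apart from the rate, Appendix~\ref{app:main} uses Assumption~\ref{b:max} only to get $\max_i\|\hat\beta_i-\beta_i\|=o_p(1)$. The first paragraph of its Step 1 does not use that assumption, and shows that, w.p.a.1 and for all $i$,
\[
\|\hat\beta_i^\ols-\beta_i\|\le4M^2\Big\|\frac1T\sum_tI_{i,t}x_{i,t}\varepsilon_{i,t}\Big\|,\qquad
\|\beta_i^\init-\hat\beta_i^\ols\|\le2M\rho_i\|\hat\beta_i^\ols\| .
\]
By (\ref{eq:union}) and $\|\beta_i\|\le M$, both bounds are $o_p(1)$ uniformly in $i$. Lemma~\ref{lem:pen} then gives $\max_i\|\hat\beta_i-\beta_i\|=o_p(1)$.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Consistency of the penalized two-pass regression rests on three facts: the pricing restriction is exact, the first-pass errors are uniformly small, and the weights are of comparable size. Correct selection and convergence of the weights matter for distribution theory, but they are not needed here. Since (\ref{eq:main}) does not use the form of the penalty, it applies to any uniformly consistent first pass.

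\appendix

\section{Regularity conditions}
\label{app:reg}

We state the remaining conditions and then trace each assumption back to BGS. Put $\pi_i=\E[I_{i,t}|\gamma_i]$, $Q_{x,i}=\E[x_{i,t}x_{i,t}^\top|\gamma_i]$ and $S_{ii}=\E[\varepsilon_{i,t}^2x_{i,t}x_{i,t}^\top|\gamma_i]$. As in BGS, these moments do not depend on $t$.

\begin{Bassumption}
\label{b:bound}
For some constant $M\ge1$, almost surely, $\|x_{i,t}\|\le M$, $\|\beta_i\|\le M$, $\pi_i\ge1/M$, and the eigenvalues of $Q_{x,i}$ and $S_{ii}$ lie in $[1/M,M]$.
\end{Bassumption}

\begin{Bassumption}
\label{b:tail}
Let $\xi_{i,t}$ be any of
\[
I_{i,t}-\pi_i,\quad I_{i,t}(x_{i,t}x_{i,t}^\top-Q_{x,i}),\quad
I_{i,t}(\varepsilon_{i,t}^2x_{i,t}x_{i,t}^\top-S_{ii}),\quad I_{i,t}x_{i,t}\varepsilon_{i,t}.
\]
For every $\epsilon>0$, $\sup_i\Pr\big(\|T^{-1}\sum_t\xi_{i,t}\|>\epsilon\big)=o(T^{-\bar\gamma})$.
\end{Bassumption}

\begin{Bassumption}
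\label{b:trim}
Both $\chi_{1,T}$ and $\chi_{2,T}$ tend to infinity.
\end{Bassumption}

\begin{Bassumption}
\label{b:max}
There is a constant $\sigma>0$ such that, for large $n$,
\[
\E\big[\max_{i,l}\sqrt{T_i}\,|\hat\beta_{i,l}-\beta_{i,l}|\big]\le\E\big[\max_{i,l}|Y_{i,l}|\big]
\]
for some variables $Y_{i,l}$, $i\le n$, $l\le d$, with $\E[e^{sY_{i,l}}]\le e^{\sigma^2s^2/2}$ for all real $s$.
\end{Bassumption}

The correspondence is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Here & In BGS\\
\hline
\ref{a:lin} & A.1 and A.2, without sparsity\\
\ref{a:n} & A.7\\
\ref{a:id} & invertibility of $Q_{\beta_3}$, see (iii) below\\
\ref{a:Z} & A.8, and a consequence of their tuning rule\\
\ref{b:bound} & A.5 and B.1 to B.3, see (ii) below\\
\ref{b:tail} & B.1 of GOS, which BGS assume\\
\ref{b:trim} & the trimming device, see (i) below\\
\ref{b:max} & B.5\\
\hline
\end{tabular}
\end{center}
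Assumption B.1 of GOS imposes large-deviation bounds on such time averages, uniformly across assets. For fixed $\epsilon$, they decay faster than any power of $T$, and Assumption~\ref{b:tail} keeps only the decay that we need. The following three conditions are used by BGS without being numbered.

(i) The trimming constants diverge, as in GOS. BGS describe their Assumption B.4 as a bound on the speed of this divergence. We do not need that bound.

(ii) BGS take the variance of $x_{i,t}\varepsilon_{i,t}$ to be $\sigma_i^2Q_{x,i}$, where $\sigma_i^2=\E[\varepsilon_{i,t}^2|\gamma_i]$. They do so in the proof of their Lemma 1 and in their definition of $S_{ii}$, the limit of $\hat S_{ii}$. Their bounds on $\sigma_i^2$ and $Q_{x,i}$ then give our bounds on $S_{ii}$. We use only the latter, so conditional heteroskedasticity is allowed.

(iii) The last step of their proof inverts the limit $Q_{\beta_3}$ of the weighted design matrix. This limit is $\Omega_0$ with a positive weight inserted in each summand. The two matrices have the same kernel, so invertibility is exactly Assumption~\ref{a:id}. It cannot simply be omitted. Suppose that $B_i=0$, $C_i=0$, and only the first column of $\Lambda-F$ is nonzero. With $H_i=\supp(\beta_i)$, only the restrictions with $l=1$ are retained. The criterion (\ref{eq:wls}) then does not involve the other columns, and has no unique minimizer in any sample.

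Finally, we do not use Assumption A.6 of BGS, which asks for a unique minimal decomposition of every vector near $\beta_i$. This matters in sparse models. Among their groups are the pairs $\{Z_{t-1,j}^2,\,Z_{t-1,j}f_{k,t}\}$, $k=1,\ldots,K$. Suppose that $K\ge2$ and that instrument $j$ does not enter the loadings of asset $i$. A small nonzero coefficient on $Z_{t-1,j}^2$ can then be assigned to any of these pairs at the same cost, so uniqueness fails.

\section{Proof of Lemma~\ref{lem:pen}}
\label{app:pen}

We drop the index $i$. Let $b$ be the sum of those $v_g^\init$ whose norm exceeds $\eta$. Then $\|b-\beta^\init\|\le J\eta$ and
\[
\delta P(b)\le\delta\eta^{-\check\gamma}\sum_g\|v_g^\init\|\le\eta^2\|\beta^\init\|_1 .
\]
The last step uses $\delta\eta^{-\check\gamma}=\eta^2$ and minimality: assigning each coordinate of $\beta^\init$ to one group that contains it gives a decomposition of cost at most $\|\beta^\init\|_1$. Up to a constant, the criterion (\ref{eq:aogl}) at a point $y$ is $(y-\hat\beta^\ols)^\top\hat Q_x(y-\hat\beta^\ols)+2\delta P(y)$. Its value at $\hat\beta$ is at most its value at $b$, so
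\[
\kappa^{-1}\|\hat\beta-\hat\beta^\ols\|^2\le\kappa\big(\|\beta^\init-\hat\beta^\ols\|+J\eta\big)^2+2\eta^2\|\beta^\init\|_1 .
\]
Multiplying by $\kappa$ gives the claim. \hfill$\square$

\section{Proof of Proposition~\ref{prop:nu}}
\label{app:main}

Put $\Delta=\max_{i\le n}\|\hat\beta_i-\beta_i\|$. Statements made w.p.a.1 hold simultaneously for all $i\le n$.

\medskip\noindent\textit{Step 1: the time-series matrices.}
Assumptions~\ref{a:n} and \ref{b:tail} and a union bound give
\begin{equation}
\max_{i\le n}\Big\|\frac1T\sum_t\xi_{i,t}\Big\|=o_p(1).
\label{eq:union}
\end{equation}
By Assumption~\ref{b:bound}, the first choice of $\xi_{i,t}$ yields $1\le\tau_{i,T}\le2M$ w.p.a.1. The second and third, multiplied by $\tau_{i,T}$, show that w.p.a.1 the eigenvalues of $\hat Q_{x,i}$ and of $\tilde S_{ii}=T_i^{-1}\sum_tI_{i,t}\varepsilon_{i,t}^2x_{i,t}x_{i,t}^\top$ lie in $[1/(2M),2M]$. By Assumption~\ref{b:trim}, w.p.a.1 no asset is trimmed.

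For $s>0$, Jensen's inequality gives $\exp(s\,\E[\max_{i,l}|Y_{i,l}|])\le2nd\,e^{\sigma^2s^2/2}$. Optimizing in $s$, we get $\E[\max_{i,l}|Y_{i,l}|]\le\sigma\sqrt{2\log(2nd)}$. Since $T_i\ge T/(2M)$ w.p.a.1, Assumption~\ref{b:max} and Markov's inequality give
\begin{equation}
\Delta=O_p\big(\sqrt{(\log n)/T}\big)=o_p(1).
\label{eq:Delta}
\end{equation}
From $|\hat\varepsilon_{i,t}-\varepsilon_{i,t}|\le M\Delta$ and $(a+b)^2\le2a^2+2b^2$, we obtain
\[
\tfrac12\tilde S_{ii}-M^4\Delta^2I_d\preceq\hat S_{ii}\preceq2\tilde S_{ii}+2M^4\Delta^2I_d .
\]
Put $\kappa=5M$. Then w.p.a.1 the eigenvalues of $\hat Q_{x,i}$ and $\hat S_{ii}$, and hence those of all their principal submatrices, lie in $[1/\kappa,\kappa]$.

\medskip\noindent\textit{Step 2: the cross-sectional design.}
By dominated convergence, $\Omega_\eta\to\Omega_0$ as $\eta\downarrow0$. By Assumption~\ref{a:id}, we can fix $\eta>0$ with $\mu=\eig_{\min}(\Omega_\eta)/2>0$. When $\Delta\le\eta$, the inequality $|\beta_{i,l}|>\eta$ forces $\hat\beta_{i,l}\ne0$, and so $l\in H_i$. Thus, w.p.a.1,
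\[
\frac1nX^\top X\succeq\frac1n\sum_{i\le n}\sum_{l\le d_1}\mathbf 1\{|\beta_{i,l}|>\eta\}\,L_l^\top\hat\beta_i\hat\beta_i^\top L_l=\Omega_\eta+o_p(1).
\]
For the equality, replace $\hat\beta_i\hat\beta_i^\top$ by $\beta_i\beta_i^\top$, which differs from it by at most $2M\Delta+\Delta^2$ in norm, and apply the law of large numbers to bounded i.i.d.\ terms. Hence $\eig_{\min}(X^\top X/n)\ge\mu$ w.p.a.1.

\medskip\noindent\textit{Step 3: two projections.}
Lemma~\ref{lem:proj} with unit weights and (\ref{eq:Delta}) give $\|\hat\nu_1-\nu\|\le1$ w.p.a.1. For $(i,l)\in\mathcal R$, the set $H_i$ contains $l$, and the $l$-th entry of $c_l(\hat\nu_1)$ is one. Therefore
\[
1\le\big\|[c_l(\hat\nu_1)]_{H_i}\big\|\le\bar c,\qquad\text{where }\bar c=1+(\|\nu\|+1)\max_l\|L_l\| .
\]
By Step 1, the quantities in (\ref{eq:v}) then satisfy $\kappa^{-1}\le\|z_{i,l}\|\le\kappa\bar c$ and
\[
\kappa^{-3}\le\hat v_{i,l}\le\kappa^4\bar c^{\,2}.
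\]
So w.p.a.1 the estimated weights are positive and finite, with $\max\hat w/\min\hat w\le\kappa^7\bar c^{\,2}$. Lemma~\ref{lem:proj} with these weights gives (\ref{eq:main}) with $\bar M=M_\nu\kappa^7\bar c^{\,2}/\mu$. In particular, $\|\hat\nu-\nu\|^2\le\bar M\Delta^2$ w.p.a.1, and (\ref{eq:Delta}) gives the rate. \hfill$\square$

\end{document}
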